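# An Aizerman problem in nonsmooth optimization: Symmetric scaling matrices for Lipschitz, regular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient dynamics are scaled by a compact convex set of symmetric positive definite matrices. We ask whether the absence of spurious equilibria then makes the minimizers globally asymptotically stable, for every locally Lipschitz, regular function with compact sublevel sets. In the plane it always does. In dimension four and higher it does exactly when the set generates the same search directions as a matrix interval $P\preceq M\preceq\kappa P$. In dimension three it fails for some sets, but holds for these intervals and for an infinite-dimensional class of other sets.

## 1 Introduction

### 1.1 Background

Teel [13] studies quasi-Newton iterations $x_{k+1}=x_k-\tau_kM_k\xi_k$ for a nonsmooth function $f$. Here $\xi_k$ is an approximate generalized gradient and $M_k$ is picked arbitrarily from a set $\mathcal M$. Convergence to a small neighborhood of the minimizers is deduced, for small steps, from asymptotic stability of
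$$\dot x\in F(x):=-\operatorname{co}\{\mathcal M\,\partial f(x)\}.\tag{1}$$
For regular $f$, stability is in turn deduced from the condition
$$\min_{\zeta\in\operatorname{co}\{\mathcal M\partial f(x)\}}\ \max_{\xi\in\partial f(x)}\langle\xi,\zeta\rangle>0,\tag{2}$$
imposed away from the minimizers.

Some such condition is needed. At a kink of $f$, different matrices can act on different generalized gradients in such a way that the steps cancel. Then $0\in F(x)$ at a point that need not be stationary for $f$.

Other results on this subject give sufficient conditions of various kinds. The matrices are required to settle down in [3] and to change slowly in [14]. Errors in subgradients of convex functions are treated in [7] and [10], and a less conservative test for nonsmooth Lyapunov functions is given in [2]. We know of no result that determines the sets $\mathcal M$ for which (2) is necessary.

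### 1.2 Contribution

We ask for which sets $\mathcal M$ cancellation is the only thing that can go wrong. In other words, when does the absence of spurious equilibria imply global asymptotic stability of (1)? As in Aizerman's problem [1], the issue is whether an obviously necessary static test is also sufficient. For compact convex sets of symmetric positive definite $n\times n$ matrices, the answer is as follows.

- If $n\le2$, the test is sufficient for every set.
- If $n\ge4$, it is sufficient exactly for the sets that generate the same search directions as some interval $\{M:P\preceq M\preceq\kappa P\}$. No smoothness of $\mathcal M$ is assumed.
- If $n=3$, it is sufficient for those sets and for an infinite-dimensional class of others, but not for all sets.

When the test is sufficient, (2) is necessary and sufficient for global asymptotic stability. When it is not, there is a norm $f$ for which (1) has no spurious equilibrium and yet has a solution that escapes along a ray.

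The closest earlier result is geometric. Klee [8] and Garkavi [6] showed that a smallest ball enclosing a set can always be centered in the set's convex hull only if the norm is Euclidean or the dimension is at most two. Our problem reduces to a similar one on the sphere of directions. Their theorem does not apply to it, since our "balls" have only one size and are not translates of one another. Our three-dimensional examples use Busemann's metrics for Hilbert's fourth problem [4].

Section 2 fixes terminology. Section 3.1 gives the geometric reduction, and Sections 3.2–3.4 treat the three cases. Section 4 draws consequences for algorithms.

## 2 Definitions

An **objective** is a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ that has compact sublevel sets and is regular in the sense of Clarke [5]. Every norm is an objective. We write $\partial f$ for the Clarke generalized gradient and $\mathcal A$ for the set of minimizers.

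A **family** is a nonempty, compact, convex set $\mathcal M$ of symmetric positive definite matrices. A **spurious equilibrium** of (1) is a point $x\notin\mathcal A$ with $0\in F(x)$. A family has the **Aizerman property** if $\mathcal A$ is globally asymptotically stable for (1) whenever $f$ is an objective without spurious equilibria. Stability and attractivity refer to all solutions.

For a family $\mathcal M$, put
$$\mu(p,g):=\min_{M\in\mathcal M}\langle p,Mg\rangle .$$
This function is continuous and symmetric. It is concave and positively homogeneous in each argument. Also $\mu(-p,-g)=\mu(p,g)$, and $\mu(p,p)>0$ for $p\ne0$.

A vector $p$ is a **center** of a set $S$ if $\mu(p,g)>0$ for all $g\in S$. The family is **centered** if every nonempty compact convex set that has a center contains one. Only the directions of $p$ and of the elements of $S$ matter here.

Two families are **equivalent** if, for every $g$, they generate the same cone $\mathbb R_{\ge0}\mathcal Mg$. By duality, this means that they have the same set $\{\mu>0\}$. A family is **round** if it is equivalent to
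$$\mathcal M_{P,\kappa}:=\{M=M^T:P\preceq M\preceq\kappa P\}$$
for some $P\succ0$ and $\kappa\ge1$. For $\mathcal M_{I,\kappa}$ the cones are circular (cf. [9]), and
$$\mu(p,g)=\tfrac{\kappa+1}2\langle p,g\rangle-\tfrac{\kappa-1}2|p||g|.\tag{3}$$

A **change of coordinates** replaces each $M$ by $T^TMT$, with $T$ invertible. It replaces $\mu(p,g)$ by $\mu(Tp,Tg)$, so it preserves centeredness and roundness. By (3), a family is round exactly when, in some coordinates and for some $r\in(0,\pi/2]$, nonzero vectors satisfy
$$\mu(p,g)>0\iff\angle(p,g)<r.\tag{4}$$

## 3 Inclusions without spurious equilibria

### 3.1 Reduction to a geometric property

We use the following case of [13, Proposition 1 and Remark 3.1].

**Proposition 1 (Teel)** *If $f$ is an objective, $\mathcal M$ is a family and (2) holds at each $x\notin\mathcal A$, then $\mathcal A$ is globally asymptotically stable for (1).*

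**Proposition 2** *A family has the Aizerman property if and only if it is centered. If it is not centered, there are a norm $f$, a unit vector $v$ and $c>0$ such that*

1. *$f$ is differentiable off the line $\mathbb Rv$,*
2. *(1) has no spurious equilibrium,*
3. *$x(t)=(1+ct)v$ is a solution of (1).*

**Proof.** By separation, $0\notin F(x)$ if and only if $\partial f(x)$ has a center. By the minimax theorem, (2) holds if and only if $\partial f(x)$ contains a center. So Proposition 1 gives the Aizerman property for centered families.

Now let $S$ be compact and convex, with a center $p$ but with no center in $S$. By the minimax theorem, there is a finite convex combination $\zeta=\sum\lambda_iM_ig_i$, with $M_i\in\mathcal M$ and $g_i\in S$, such that $\langle g_i,\zeta\rangle\le0$ for all $i$. Put $\bar M=\sum\lambda_iM_i$. Replacing each $g_i$ by $g_i-\eta p$ replaces $\zeta$ by $\zeta-\eta\bar Mp$, and
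$$\langle g_i-\eta p,\zeta-\eta\bar Mp\rangle\le-\eta\big(\langle p,\zeta\rangle+\langle p,\bar Mg_i\rangle\big)+\eta^2\langle p,\bar Mp\rangle .$$
For small $\eta>0$ this is negative and $p$ is still a center of the new vectors. So we may assume $\langle g_i,\zeta\rangle<0$ for all $i$. Put $v=-\zeta/|\zeta|$. After rescaling the $g_i$ and adjusting the convex weights,
$$\langle g_i,v\rangle=1,\qquad-\sum\lambda_iM_ig_i=cv,\qquad c>0.\tag{5}$$

Choose a strictly convex body $Z$ of the space $v^\perp$ such that $v+Z$ contains the $g_i$ and has center $p$. Any sufficiently close strictly convex outer approximation of $\operatorname{co}\{g_i-v\}$ will do. Let $B$ be the closed unit ball of $v^\perp$ and put
$$K_s:=\tfrac{1+s}2Z+\tfrac{1-s}2(-Z)+(1-s^2)B,\qquad K:=\bigcup_{|s|\le1}(sv+K_s).$$
Each $K_s$ is strictly convex, $K_{-s}=-K_s$, and
$$K_{(s+s')/2}=\tfrac12(K_s+K_{s'})+\tfrac14(s-s')^2B.$$
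Hence $K$ is a symmetric convex body, and every segment in its boundary lies in one of the faces $\pm(v+Z)$.

Let $f$ be the support function of $K$. It is a norm. Off $\mathbb Rv$, the set $\partial f(x)$ consists of one nonzero vector, which is its own center. For $s>0$, the set $\partial f(\pm sv)=\pm(v+Z)$ has center $\pm p$. This gives items 1 and 2, and (5) gives item 3. ■

### 3.2 Planar families and round families

**Theorem 1** *If $n\le2$, every family has the Aizerman property. In every dimension, round families have it.*

**Proof.** Let $p$ be a center of a compact convex set $S$.

Suppose $n\le2$. For $M\in\mathcal M$, both $p$ and $S$ lie in the open half-space $\langle Mp,\cdot\rangle>0$. If the ray through $p$ meets $S$, we are done. Otherwise take $q\in S$ making the smallest angle with $p$. For each $g\in S$ we have $q=\alpha p+\beta g$ with $\alpha,\beta\ge0$, so
$$\mu(q,g)\ge\alpha\mu(p,g)+\beta\mu(g,g)>0.$$

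Suppose instead that (4) holds. Let $q$ be the point of least norm in $\operatorname{co}\{g/|g|:g\in S\}$. Then $|q|\ge\langle q,p\rangle/|p|>\cos r$. Hence $\langle q,g/|g|\rangle\ge|q|^2>|q|\cos r$ for all $g\in S$. So $q$ is a center, and a positive multiple of it lies in $S$. ■

### 3.3 Dimension three

The planar result does not extend.

**Proposition 3** *Let $n\ge3$ and $\kappa>1$. The family of diagonal matrices with diagonal entries in $[1,\kappa]$ does not have the Aizerman property.*

**Proof.** For small $\eta>0$, put
$$g_1=(1+\eta,-1+\eta,\eta,0,\dots,0),\qquad g_2=(-1+\eta,1+\eta,\eta,0,\dots,0).$$
The third coordinate vector is a center of $[g_1,g_2]$. Take $M_1=\operatorname{diag}(1,\kappa,1,\dots,1)$ and $M_2=\operatorname{diag}(\kappa,1,\dots,1)$. Then, for $i=1,2$,
$$\langle g_i,M_1g_1+M_2g_2\rangle=2\eta\big(1-\kappa+(\kappa+2)\eta\big)<0.$$
So no point of $[g_1,g_2]$ is a center. ■

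Nevertheless, many families in dimension three have the property without being round.

**Theorem 2** *Let $n=3$. To each even $C^2$ function $m$ on the unit sphere that has mean one and is sufficiently $C^2$-close to $1$, there corresponds a family $\mathcal M_m$ with the Aizerman property. Different functions $m$ give inequivalent families. If $m$ is nonconstant and invariant under the symmetries of a cube, then $\mathcal M_m$ is not round.*

**Proof.** Following Busemann [4], define for nonzero $p,g$
$$d_m(p,g):=\frac12\int_{\{|u|=1:\ \langle u,p\rangle>0>\langle u,g\rangle\}}m(u)\,du .$$
This is a metric on directions. It is additive along minor arcs of great circles, and each great circle has length $2\pi$. For $m\equiv1$ it is the angle. Put
$$\mathcal M_m:=\{M=M^T:\ \operatorname{tr}M=1,\ \langle p,Mg\rangle\ge0\text{ whenever }d_m(p,g)\le1\}.$$

Taking $p=g$ shows that these matrices are positive semidefinite, so the convex set $\mathcal M_m$ is compact. They are in fact definite. Indeed, if $Mp=0$ with $p\neq0$, the pairs $p\pm su$ with $s$ small give $\langle u,Mu\rangle\le0$ for every $u$, contradicting $\operatorname{tr}M=1$. We claim that $\mathcal M_m$ is nonempty and
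$$\mu(p,g)>0\iff d_m(p,g)<1.\tag{6}$$

If $d_m(p,g)<1$ and $M\in\mathcal M_m$, the nonzero linear form $\langle Mp,\cdot\rangle$ is nonnegative near $g$, hence positive at $g$. Since $\{\mu(p,\cdot)>0\}$ is a convex cone, it remains to find, for each pair with $d_m(p,g)=1$, some $M\in\mathcal M_m$ with $\langle p,Mg\rangle=0$.

Write unit vectors at angle $\alpha\in(0,\pi)$ as $p,g=\cos\frac\alpha2\,e\pm\sin\frac\alpha2\,e'$, with $e,e'$ orthonormal. Then
$$d_m(p,g)=\frac12\int_{-\alpha/2}^{\alpha/2}\int_{-\pi/2}^{\pi/2}m\big(\cos\psi\,(\cos\varphi\,e'+\sin\varphi\,e)+\sin\psi\;e\times e'\big)\cos\psi\,d\psi\,d\varphi .$$
This is strictly increasing in $\alpha$. By the implicit function theorem, $d_m\le1$ is equivalent to $\cot^2\frac\alpha2\ge k_m(e,e')$. The function $k_m$ is even in each argument and tends in $C^2$ to the constant $k_0:=\cot^2\frac12>1$ as $m\to1$.

For $M\succ0$, the inequality $\langle p,Mg\rangle\ge0$ reads
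$$R_M(e,e'):=\frac{\langle e',Me'\rangle}{\langle e,Me\rangle}\le\cot^2\frac\alpha2 .$$
So, given an orthonormal basis $e_1,e_2,e_3$, we need $M\succ0$ with $R_M\le k_m$ everywhere and equality at $(e_1,e_2)$.

In this basis, give $M$ the diagonal $(1,k,(1+k_0)/2)$, where $k=k_m(e_1,e_2)$. The derivatives of $R_M$ at $(e_1,e_2)$ under rotations in the three coordinate planes are
$$-2(1+k)M_{12},\qquad-2kM_{13},\qquad2M_{23}.$$
Choose the off-diagonal entries so that these match the derivatives of $k_m$. As $m\to1$, the matrix $M$ tends to $M_0=\operatorname{diag}(1,k_0,(1+k_0)/2)$, uniformly over all bases.

Let $\delta$ be the distance from $(e,e')$ to the four points $(\pm e_1,\pm e_2)$. Then $R_{M_0}-k_0\le-c\delta^2$ for some $c>0$. The difference between $R_M-k_m$ and $R_{M_0}-k_0$ is $C^2$-small and vanishes, together with its derivative, at those four points. It is therefore at most $c\delta^2$ when $m$ is close to $1$. Thus $R_M\le k_m$, and normalizing the trace proves (6).

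Next we show that $\mathcal M_m$ is centered. Let $p$ be a center of a compact convex set $S$. By radial projection we may assume that $p$ and $S$ lie in an affine plane $\Pi$ not containing $0$. Put $\rho=\max_{g\in S}d_m(p,g)<1$. By (6) and compactness, there is $\eta>0$ such that $\mu(q,g)\ge\eta$ whenever $q,g\in S\cup\{p\}$ and $d_m(q,g)\le\rho$.

The closed convex sets $D_g=\{q\in\Pi:\mu(q,g)\ge\eta\}$, $g\in S$, all contain $p$. Moreover $d_m(g,g')\le2\rho$ for $g,g'\in S$, so $S\cap D_g\cap D_{g'}$ contains the $d_m$-midpoint of $[g,g']$. Helly's theorem in $\Pi$ gives a point of $S$ that lies in every $D_g$. This point is a center.

Finally, on each oriented great circle, the set $\{\mu>0\}$ determines the map that advances a point by $d_m$-length $1$. This map is conjugate to an irrational rotation, so $d_m$-length is its only invariant measure of mass $2\pi$. Hence the equivalence class of $\mathcal M_m$ determines $d_m$. The length element at a unit vector $p$ is
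$$v\mapsto\tfrac14\int_{\{|u|=1,\ u\perp p\}}|\langle u,v\rangle|\,m(u)\,du .$$
It determines $m$ on that circle, because the cosine transform is injective on even functions. So different $m$ give inequivalent families.

If $\mathcal M_m$ is equivalent to $\mathcal M_{P,\kappa}$, the same uniqueness of the invariant measure shows that $d_m$ is the angle for the inner product $\langle\cdot,P\cdot\rangle$. Cubic symmetry forces $P$ to be scalar, and then $m\equiv1$. ■

### 3.4 Dimension four and higher

The following is the main result.

**Theorem 3** *Let $n\ge4$. A family has the Aizerman property if and only if it is round.*

The proof extracts from a centered family an inner product on each hyperplane, and then shows that these inner products fit together. It begins with a lemma on relations that respect hemispheres.

**Lemma 1** *Let $\mathbb S$ be the unit sphere of a Euclidean space of dimension at least three. Let $\Gamma$ and $\Delta$ be closed subsets of $\mathbb S\times\mathbb S$, each with the following properties:*

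1. *the two components of each of its pairs have positive inner product,*
2. *its fiber over each point of the first factor is nonempty and is the intersection of $\mathbb S$ with a convex cone.*

*Suppose that*
$$\langle a,\theta\rangle>0\ \Longrightarrow\ \langle b,\nu\rangle\ge0\qquad\forall(\theta,\nu)\in\Gamma,\ (a,b)\in\Delta.\tag{7}$$
*Then $\Gamma$ is the graph of $\theta\mapsto L\theta/|L\theta|$ for an invertible linear map $L$.*

**Proof.** Write $\Gamma(\theta)$ for the fiber over $\theta$. By compactness, the inner products in item 1 have a positive lower bound.

Both sets project onto the second factor. To see this for $\Gamma$, put $G(0)=\{0\}$ and
$$G(\theta)=\{\nu\in\mathbb R_{\ge0}\Gamma(\theta/|\theta|):\langle\theta,\nu\rangle=|\theta|^2\},\qquad\theta\neq0.$$
This map is upper semicontinuous with nonempty compact convex values. For $\nu_0\in\mathbb S$, the map $G-\nu_0$ points outward on $|\theta|=2$, so it has a zero by Kakutani's theorem. The same argument applies to $\Delta$.

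Choose $(a_j,b_j)\in\Delta$ with $\{b_j\}_{j\ge1}$ dense in $\mathbb S$. Call $\theta$ *generic* if $\langle a_j,\theta\rangle\ne0$ for all $j$. Generic points are dense.

Let $\theta$ be generic, $\nu\in\Gamma(\theta)$ and $\nu'\in\Gamma(-\theta)$. By (7), no $b_j$ has negative inner product with both $\nu$ and $\nu'$. Hence $\nu'=-\nu$. It follows that $\Gamma(\pm\theta)=\{\pm\nu\}$, and that $\langle b_j,\nu\rangle>0$ implies $\langle a_j,\theta\rangle>0$.

Consequently, if $\theta_1,\theta_2$ are generic with images $\nu_1\ne-\nu_2$, then
$$\theta\in\mathbb S\cap\operatorname{cone}\{\theta_1,\theta_2\}\ \Longrightarrow\ \Gamma(\theta)\subset\operatorname{cone}\{\nu_1,\nu_2\}.\tag{8}$$
Indeed, each $b_j$ that is positive on $\nu_1$ and $\nu_2$ has $\langle a_j,\theta\rangle>0$, and so is nonnegative on $\Gamma(\theta)$. These $b_j$ are dense among the unit vectors of the dual cone.

Now let $\theta$ be arbitrary, and suppose $\Gamma(\theta)$ contains distinct vectors $\nu,\nu'$. They are independent by item 1. A generic $\theta_1$ that is nearly orthogonal to both has an image $\nu_1\notin\operatorname{span}\{\nu,\nu'\}$. Changing the sign of $\theta_1$ if necessary, we have $-\nu_1\notin\Gamma(\theta)$.

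For all but countably many small $s>0$, the direction $\theta_2$ of $\theta-s\theta_1$ is generic. Its image differs from $-\nu_1$ because $\Gamma$ is closed. Then (8) gives $\operatorname{span}\{\nu,\nu'\}=\operatorname{span}\{\nu_1,\nu_2\}$, a contradiction. So $\Gamma$ is the graph of a continuous odd map.

The sets $\{(\nu,\theta):(\theta,\nu)\in\Gamma\}$ and $\{(-b,-a):(a,b)\in\Delta\}$ also satisfy (7). Convexity of the fibers was used only for surjectivity, so the same argument shows that the map is bijective. By (8) and continuity, the map and its inverse carry great circles into great circles. The fundamental theorem of projective geometry now gives $L$, and continuity fixes its sign. ■

For $p\ne0$, let $\Sigma(p):=\{g\ne0:\mu(p,g)=0\}$. Thus $g\in\Sigma(p)$ if and only if $p\in\Sigma(g)$. Call $M\in\mathcal M$ **active** for such a pair if $\langle p,Mg\rangle=0$. For $\theta\notin\mathbb Rp$, the line $\theta+\mathbb Rp$ meets $\Sigma(p)$ exactly at
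$$g(p,\theta):=\theta+t(p,\theta)p,\qquad t(p,\theta):=\max_{M\in\mathcal M}\frac{-\langle p,M\theta\rangle}{\langle p,Mp\rangle}.\tag{9}$$
The maximizers in (9) are the active matrices.

**Lemma 2** *Let $n\ge4$ and let $\mathcal M$ be centered. For each $p\ne0$ there is a unique matrix $L_p$, with Frobenius norm one, kernel $\mathbb Rp$ and range $p^\perp$, such that*
$$Mg\in\mathbb R_{>0}L_pg\qquad\text{whenever }g\in\Sigma(p)\text{ and }M\text{ is active}.\tag{10}$$
*It is continuous in $p$, it satisfies $L_{sp}=L_p$ for $s\neq0$, and $\langle L_p\theta,\theta\rangle>0$ for $\theta\notin\mathbb Rp$. Each $\Sigma(g)$ is a connected $C^1$ hypersurface with normal $L_pg$ at $p$.*

**Proof.** Fix $p$ and let $\mathbb S$ be the unit sphere of $p^\perp$. Let $\Gamma$ consist of the pairs $(\theta,Mg/|Mg|)$ with $\theta\in\mathbb S$, $g=g(p,\theta)$ and $M$ active. This set is closed. The active matrices form a convex set, and $\langle\theta,Mg\rangle=\langle g,Mg\rangle>0$. So $\Gamma$ has properties 1 and 2 of Lemma 1.

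Let $\Delta$ be the set of all $(a,b)\in\mathbb S\times\mathbb S$ for which (7) holds. It is closed, and its fibers are intersections of $\mathbb S$ with convex cones. If $(a,b)\in\Delta$ had $\langle a,b\rangle\le0$, then $-b$ would be a limit of points $\theta$ with $\langle a,\theta\rangle>0$. Some $\nu\in\Gamma(-b)$ would then satisfy $\langle b,\nu\rangle\ge0$, which is impossible. So $\Delta$ has property 1.

To see that its fibers are nonempty, fix $a$ and finitely many $\theta_i$ with $\langle a,\theta_i\rangle>0$. Put $g_i=g(p,\theta_i)$. For $\eta>0$, the set $\operatorname{co}\{g_i+\eta p\}$ has center $p$, so it contains a center. Letting $\eta\to0$ gives $q\in\operatorname{co}\{g_i\}$ with $\mu(q,g_i)\ge0$ for all $i$. The projection of $q$ on $p^\perp$ is nonzero because $\langle a,q\rangle>0$, and it is nonnegative on every $\Gamma(\theta_i)$. Compactness of $\mathbb S$ then gives one $b$ that works for all $\theta$ with $\langle a,\theta\rangle>0$.

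Lemma 1 gives a linear map of $p^\perp$, which we extend by $L_pp=0$ and normalize. Positivity follows from property 1. Uniqueness holds because a linear map for which every vector is an eigenvector is scalar. Uniqueness implies $L_{sp}=L_p$.

If $p_k\to p$ and $L_{p_k}\to L$, passing to the limit in (9) and (10) gives $L\theta\in\mathbb R_{\ge0}L_p\theta$ for all $\theta$. Hence $L=L_p$, which proves continuity.

Finally, $\Sigma(g)\cup\{0\}$ is the boundary of the cone dual to $\mathbb R_{\ge0}\mathcal Mg$. The inner normals at $p$ are the positive multiples of $Mg$ with $M$ active. By (10) they form one ray, so the boundary is $C^1$ there. It is connected because, by (9), it is a graph over $g^\perp\setminus\{0\}$. ■

**Proof of Theorem 3.** By Theorem 1 and Proposition 2, we must show that a centered family is round. If all its matrices are proportional, it is round with $\kappa=1$. So assume that they are not.

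*Step 1: $L_p$ is differentiable at almost every $p$.* For each independent pair $(p,\theta)$, choose a maximizer $M$ in (9) and put
$$a:=\frac{Mp}{\langle p,Mp\rangle},\qquad b:=\frac{Mg}{\langle p,Mp\rangle},\qquad g=g(p,\theta).$$
By (10), applied at $p$ and at $g$, there are $\alpha,\beta>0$ depending on $(p,\theta)$ such that
$$b=\alpha L_p\theta,\qquad a=\beta L_gp.\tag{11}$$

The function $t$ is a maximum of a compact family of smooth functions, so locally it is convex up to a quadratic term. The gradient of the active function, $-(b+ta,\ a)$, is a subgradient of $t$ at $(p,\theta)$.

We use the Alexandrov–Mignot theorem [12, Theorems 13.2 and 13.51]: the subdifferential of such a function is differentiable at almost every point, with a symmetric derivative $H$. Call these points *good*. The functions $t$, $a$ and $b$ are differentiable at good points, whichever maximizers were chosen.

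For almost every $p$, the pair $(p,\theta)$ is good for almost every $\theta$. For such $p$, choose $\theta_0,\dots,\theta_{n-1}$ giving good pairs, any $n-1$ of them independent modulo $p$. For $p'$ near $p$, write
$$\theta_0\equiv\sum_{i\ge1}c_i\theta_i\pmod{p'},\qquad b(p',\theta_0)=\sum_{i\ge1}c_i'\,b(p',\theta_i).$$
The coefficients are nonzero and are differentiable in $p'$ at $p$. By (11), up to a common positive factor, $L_{p'}$ sends $p'$ to $0$ and $\theta_i$ to $(c_i'/c_i)\,b(p',\theta_i)$. So it is differentiable at $p$.

*Step 2: $L_p$ is symmetric.* Let $L$ be differentiable at $p$, and let $g=g(p,\theta)$. The $C^1$ hypersurface $\Sigma(g)$ has a normal field that is differentiable at $p$, so its second fundamental form at $p$ is symmetric. Differentiating $L_pp=0$ gives $(\partial_uL)p=-L_pu$. Hence
$$\langle(\partial_uL)\theta,v\rangle-t(p,\theta)\langle L_pu,v\rangle\quad\text{is symmetric in }u,v\in(L_p\theta)^\perp.\tag{12}$$

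Adding (12) for $\theta$ and $-\theta$ shows that $\langle L_pu,v\rangle$ is symmetric on $(L_p\theta)^\perp$ whenever $t(p,\theta)+t(p,-\theta)>0$. This sum is the width of the set $\{Mp/\langle p,Mp\rangle:M\in\mathcal M\}$ in the direction $\theta$. Since $\mathcal M$ contains two nonproportional matrices, this set is not a point for almost every $p$. The width is then positive for a dense set of $\theta$.

For such $p$, the form $\langle L_pu,v\rangle$ is therefore symmetric on every hyperplane containing $p$. Any three vectors lie in a hyperplane, so $L_p$ is symmetric. By continuity this holds for all $p$.

With $L_p^+$ the pseudoinverse, define
$$Q_p(z):=\langle L_p^+z,z\rangle/\operatorname{tr}L_p^+ .$$
These forms are continuous in $p$ and uniformly positive definite on $p^\perp$. Up to a positive factor depending only on $p$, we have $Q_p(L_pu)=\langle L_pu,u\rangle$.

*Step 3: if $g\in\Sigma(p)$, then $Q_p$ and $Q_g$ are proportional on $\{p,g\}^\perp$.* By continuity we may assume that $g=g(p,\theta)$ with $(p,\theta)$ good. Write $t_0=t(p,\theta)$. The space $W=\{a,b\}^\perp$ is the $M$-orthogonal complement of $\operatorname{span}\{p,g\}$.

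For $u,v\in W$, consider the directions $X=(u,-t_0u)$ and $Y=(0,v)$. We have $\partial_Yt=-\langle a,v\rangle=0$. So the identity $\langle HX,Y\rangle=\langle HY,X\rangle$ reduces to
$$\langle\partial_Xa,v\rangle=\langle\partial_Yb,u\rangle .$$
Along $Y$ the point $p$ is fixed. By (11), the right side equals $\alpha\langle L_pv,u\rangle$.

For the left side, take a curve $p(s)$ in $\Sigma(g)$ with $p(0)=p$ and $p'(0)=u$. The curve $(p(s),g-t_0p(s))$ has tangent $X$, and the point given by (9) remains $g$ along it. By (11), the left side equals $\beta\langle L_gu,v\rangle$.

By symmetry, both $L_p$ and $L_g$ map $W$ bijectively onto $\{p,g\}^\perp$. An element of $\{p,g\}^\perp$ is determined by its inner products with $W$. Hence $\alpha L_pu=\beta L_gu$ for all $u\in W$, which proves the claim.

*Step 4: $Q_p$ is locally Lipschitz in $p$.* Let $p,h$ be orthonormal and put $p'=p+\delta h$, with $\delta>0$ small. All constants in this step depend only on $\mathcal M$.

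For a unit vector $\theta\perp p$, with $g$ and $t$ given by (9), and for either choice of sign,
$$\langle p',Mg\rangle=(1\mp\delta t)\langle p,Mg\rangle+\delta\big(\pm\langle g,Mg\rangle+\langle h\mp\theta,Mg\rangle\big).$$
Use the upper sign with all $M$, and the lower sign with an active $M$. This gives $c>0$ such that $\mu(p',g)>0$ if $|\theta-h|\le c$, and $\mu(p',g)<0$ if $|\theta+h|\le c$.

Thus each half great circle in $p^\perp$ from $h$ to $-h$ contains a point $\theta$, at distance more than $c$ from $\pm h$, with $g(p,\theta)\in\Sigma(p)\cap\Sigma(p')$. Since $n\ge4$, we can take three half circles at mutual angles $2\pi/3$. We obtain $\theta_1,\theta_2,\theta_3$, uniformly pairwise independent, with corresponding points $g_1,g_2,g_3$.

Every unit vector in $E_i:=\{p,g_i\}^\perp=\{p,\theta_i\}^\perp$ is within $O(\delta)$ of $\{p',g_i\}^\perp$. Applying Step 3 to $(p,g_i)$ and to $(p',g_i)$ gives
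$$Q_{p'}=\lambda_iQ_p+O(\delta)\quad\text{as forms on }E_i .$$
Since $E_i\cap E_j\ne\{0\}$, the numbers $\lambda_i$ agree up to $O(\delta)$.

A quadratic form on $p^\perp$ that vanishes on three distinct hyperplanes is zero. By compactness, the norm of a form on $p^\perp$ is bounded by a constant times the norms of its restrictions to the $E_i$. Hence $Q_{p'}=\lambda_1Q_p+O(\delta)$ on $p^\perp$. The two forms have kernels $\mathbb Rp'$ and $\mathbb Rp$, so the estimate holds on $\mathbb R^n$. Both have trace one, so $\lambda_1=1+O(\delta)$.

*Step 5: $Q_p$ and $Q_{p'}$ are proportional on $\{p,p'\}^\perp$ for all nonzero $p,p'$.* The calculation is modeled on the characterization of quadrics by a vanishing cubic form (see [11]). We first show that, if $L$ is differentiable at $p$, then
$$\frac{d}{ds}\Big|_{s=0}\frac{Q_{p+sh}(z)}{Q_{p+sh}(z')}=0\qquad\text{for all }h\text{ and all nonzero }z,z'\in\{p,h\}^\perp.\tag{13}$$

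A change of coordinates replaces $L_p$ by a multiple of $T^TL_{Tp}T$. On $p^\perp$, it replaces $Q_p(z)$ by a multiple of $Q_{Tp}(T^{-T}z)$. So we may assume that $p=(0,1)\in\mathbb R^{n-1}\times\mathbb R$ and that $L_p$ is a multiple of the orthogonal projection on $\mathbb R^{n-1}$. By homogeneity we may take $h\in\mathbb R^{n-1}$.

Let $\Lambda(x)$ be the upper left block of $L_{(x,1)}$, multiplied by the constant that makes $\Lambda(0)=I$. Up to a factor depending only on $x$,
$$Q_{(x,1)}(z,-\langle z,x\rangle)=\langle\Lambda(x)^{-1}z,z\rangle .$$
Put $C(h,u,v)=\langle(\partial_h\Lambda)(0)u,v\rangle$, which is symmetric in $u,v$. By (12) and Step 2,
$$C(u,\theta,v)=C(v,\theta,u)\qquad\text{whenever }u,v\perp\theta.\tag{14}$$

Fix a unit vector $\theta\in\mathbb R^{n-1}$ and let $g=(\theta,t_0)\in\Sigma(p)$. For $z\perp\theta$ and small $x$, the vector
$$\hat z=(z,0)+\frac{\langle z,x\rangle}{1-t_0\langle\theta,x\rangle}\,(t_0\theta,-1)$$
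is orthogonal to $g$ and to $(x,1)$. Up to factors independent of $z$,
$$Q_{(x,1)}(\hat z)=|z|^2-C(x,z,z)+o(|x|),\qquad Q_g(\hat z)=|z|^2+\langle z,x\rangle\ell_1(z)+o(|x|),$$
where $\ell_1$ is linear. The leading term of the second formula comes from Step 3.

When $(x,1)\in\Sigma(g)$, the ratio of these two expressions is independent of $z$, again by Step 3. Let $x\to0$ in that hypersurface, along a direction $h\perp\theta$. We obtain
$$C(h,z,z)+\langle z,h\rangle\ell_1(z)=\ell_2(h)|z|^2\qquad\forall h,z\perp\theta .$$
Here $\ell_2$ is linear, because the left side is linear in $h$. Taking $z=h$ shows that $C(h,h,h)/|h|^2$ is linear on each hyperplane $\theta^\perp$. Since $n-1\ge3$, it is linear on $\mathbb R^{n-1}$.

For mutually orthogonal $h,u,v$, polarization now gives
$$C(h,u,v)+C(u,h,v)+C(v,h,u)=0.$$
The three terms are equal by (14), so each is zero. A symmetric form that vanishes on orthogonal pairs is a multiple of the inner product. So $C(h,\cdot,\cdot)$ is such a multiple on $h^\perp$, which is (13).

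Now fix $h\neq0$. On almost every line parallel to $h$, the matrix $L$ is differentiable at almost every point. By (13) and Step 4, the ratios in (13) are constant along such a line. By continuity they are constant along every line parallel to $h$ that misses the origin. This proves the claim for independent $p,p'$. For dependent ones, $Q_p=Q_{p'}$.

*Step 6: the family is round.* For nonzero $z,z'$, put $\rho(z,z')=Q_p(z)/Q_p(z')$, where $p$ is any nonzero vector orthogonal to both. This is well defined by Step 5. Any three vectors lie in a hyperplane, so $\rho(z,z')\rho(z',z'')=\rho(z,z'')$.

Fix $z_0\ne0$ and put $Q(z)=\rho(z,z_0)$, with $Q(0)=0$. On each hyperplane $p^\perp$, the function $Q$ is a positive multiple of $Q_p$. So $\sqrt Q$ is a norm satisfying the parallelogram law. After a change of coordinates, $Q(z)=|z|^2$. Then every $L_p$ is a multiple of the orthogonal projection on $p^\perp$.

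The normal $L_pg$ of $\Sigma(g)$ is now parallel to the gradient of $p\mapsto\langle p,g\rangle/|p|$. Hence $\angle(p,g)$ has a constant value $r(g)$ on the connected set $\Sigma(g)$. By (9), $\Sigma(g)$ consists of all nonzero vectors at that angle from $g$. Convexity of $\{\mu(\cdot,g)>0\}$ gives $r(g)\in(0,\pi/2]$.

Symmetry of $\mu$ gives $r(p)=r(g)$ for $p\in\Sigma(g)$. If $g'$ is close to $g$, some $p$ makes the angle $r(g)$ with both, and then $r(g')=r(p)=r(g)$. So $r$ is locally constant, hence constant. This is (4). ■

## 4 Consequences for minimization algorithms

### 4.1 Eigenvalue bounds

For the usual safeguard on the eigenvalues of $M_k$, the stability threshold can be stated exactly.

**Corollary 1** *Let $f$ be an objective and $\mathcal M=\mathcal M_{I,\kappa}$. Then $\mathcal A$ is globally asymptotically stable for (1) if and only if, for each $x\notin\mathcal A$, there is a unit vector $p$ such that*
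$$\langle p,\xi\rangle>\frac{\kappa-1}{\kappa+1}\,|\xi|\qquad\forall\xi\in\partial f(x).$$

**Remark 4.1** Let $f(x)=\max_i|x_i|$ with $n\ge2$. The generalized gradients at nonzero points are simplices spanned by up to $n$ orthonormal vectors. So stability holds exactly when $\kappa<(\sqrt n+1)/(\sqrt n-1)$. ■

**Proof.** By (3), the condition says that there is no spurious equilibrium. This is necessary, and it is sufficient by Theorem 1. ■

### 4.2 Divergence without stalling

The core algorithm of [13] draws $\xi_k$ from an $\varepsilon$-generalized gradient at $x_k$. That set contains $\partial f(z)$ whenever $|z-x_k|\le\varepsilon$.

**Corollary 2** *Suppose that $n\ge4$ and $\mathcal M$ is a family that is not round, or that $n\ge3$ and $\mathcal M$ is the diagonal family of Proposition 3. Then there is a norm without spurious equilibria for which, for every $\varepsilon>0$ and every sufficiently small constant step $\tau>0$, the core algorithm has an unbounded run.*

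**Remark 4.2** For $n\ge4$ this covers the convex hull of any finite set of symmetric positive definite matrices that are not all proportional. The cones of such a family are polyhedral and are not all rays, so it is not round. ■

**Proof.** Take the norm of Proposition 2 and the data in (5). Let $N_i(k)$ count the uses of index $i$ before step $k$. At step $k$, use a pair $(M_i,g_i)$ for which $k\lambda_i-N_i(k)$ is largest. These numbers sum to zero and never fall below $-1$, so they are bounded.

Starting from $x_0=v$, we get $x_k=(1+ck\tau)v+O(\tau)$, uniformly in $k$. For small $\tau$, every $x_k$ is within $\varepsilon$ of the ray $\mathbb R_{>0}v$. On that ray $\partial f$ contains all the $g_i$, so the run is admissible. ■

## 5 Conclusion

For compact convex sets of symmetric positive definite matrices, we have determined when the absence of spurious equilibria guarantees stability of (1), in every dimension except three. From dimension four on, only sets equivalent to a bound on the condition number relative to a fixed metric have this property. In dimension three we have examples of both kinds but no complete classification. Sets of nonsymmetric matrices are not treated.
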